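# Age of Information: A Counting Proof of the Whittle Index for Bernoulli Arrivals without Buffers

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Age of information* measures how stale the information held by a user is. We consider a base-station that serves one user per slot over a noiseless channel, with Bernoulli packet arrivals and no buffers. Under the long-run average criterion, Hsu showed that the associated single-user problem is *indexable*. With arrival probability $p\in(0,1]$, the Whittle index at age $x$ is $x(x-1)/2+x/p$ when a packet is present, and zero otherwise. We give a short proof of this theorem by counting separately the age above and the age below a fixed level. Each count produces one term of the index. The same argument shows that a threshold policy is optimal for the single-user problem among all randomized, history-dependent policies. No result from the theory of Markov decision processes is used.

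## I. Introduction

Applications such as navigation and remote control need recent information. The *age of information* [1] quantifies this need as the time since the newest delivered packet was generated. When several users share a channel, a scheduler has to choose whose age to reduce.

Hsu [2] studied this choice for a base-station (BS) at which packets arrive at random and are lost unless sent at once. Following Whittle [3], he split the problem into single-user sub-problems with a cost per update. His main result is that each sub-problem is indexable and has a closed-form index [2, Theorems 7 and 10]. The formula is elementary, but its derivation relies on the theory of average-cost Markov decision processes (MDPs) with infinitely many states. This paper gives an elementary proof.

### A. Contributions

We prove Hsu's theorem in its original setting of Bernoulli arrivals, a noiseless channel, no buffer, and long-run average age. The proof covers every arrival probability $p\in(0,1]$, every real updating cost, and every initial state.

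The idea is to fix a level $\ell$ and count the age on its two sides.

- *Below the level*, each age occurs at most once between two deliveries.
- *Above the level*, the BS can deliver only when a packet arrives, and the ages at the deliveries add up to the elapsed time.

These two facts bound the cost of every policy from below. Both are tight for a policy whose threshold is at the level. Existence of an optimal policy, its threshold form, the index, and indexability all follow from this one bound. The theorem is Hsu's, and our contribution is the proof.

### B. Related works

We know of three methods for obtaining indices of this kind.

The first establishes a threshold structure and then optimizes the threshold. In [2], [4], this takes Sennott's existence theorem [5], monotonicity of a discounted value function, a vanishing-discount limit, a steady-state distribution, and a convex minimization. Indexability needs a further argument. Steady-state distributions are used similarly in [6].

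The second solves the average cost optimality equation. It has been applied to unreliable channels [7], nonlinear age costs [8], and one-packet buffers [9]. One must find a relative value function and justify that a solution on an infinite state space yields an optimal policy.

The third, due to Niño-Mora [10], treats a more general no-buffer model with nonlinear costs and unreliable channels. It computes work and cost metrics of all threshold policies and applies a verification theorem based on partial conservation laws.

Our proof needs no value function, no steady-state distribution, and no existence or verification theorem. We do not treat the extensions in these works.

Several of our ingredients have precedents. Cutting a sample path at the deliveries is used for the lower bound in [7, Theorem 6]. Saurav and Vaze [11] bound age plus transmission cost in a related model through the mean and variance of the time between transmissions. The relation "optimal cost equals threshold plus $1/p$" appears for the buffered model in [9, Theorem 1]. Splitting a quantity into a level and its excess, and then using independence, is familiar from prophet inequalities [12]. We have not found the two-sided count below in earlier work.

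## II. System overview

### A. Network model

We use the model of [2]. A BS serves users $u_1,\dots,u_N$ in slots $t=0,1,\dots$. Let $\Lambda_i(t)\in\{0,1\}$ indicate that a packet for $u_i$ arrives at the start of slot $t$. These indicators are independent, with $P[\Lambda_i(t)=1]=p_i\in(0,1]$. After seeing the arrivals, the BS selects at most one user. That user's packet, if there is one, is delivered without error. All other packets are discarded.

### B. Age of information model

Let $X_i(t)\in\{1,2,\dots\}$ be the age of $u_i$ before the decision in slot $t$. If a packet is delivered to $u_i$ in slot $t$, then $X_i(t+1)=1$. Otherwise, $X_i(t+1)=X_i(t)+1$.

### C. Problem formulation

The network objective is the long-run average of $E[\sum_i X_i(t)]$. Whittle's heuristic for this objective ranks the users by an index. Our task is to show that the index exists and to compute it.

## III. Scheduling algorithm design

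### A. Restless bandits and Whittle's approach

Each user is a *restless bandit*, since its age changes even when it is not selected. Whittle [3] imposes the scheduling constraint only on average and prices it with a Lagrange multiplier $C$. The users then decouple, and each pays $C$ whenever it is selected. From now on we study one user and drop the subscript $i$.

### B. Decoupled sub-problem

Throughout, fix $p\in(0,1]$, $C\in\mathbb R$, and an arbitrary initial state.

**States:** The state in slot $t$ is $\mathbf s(t)=(X(t),\Lambda(t))$.

**Actions:** The BS either *updates*, $a(t)=1$, or *idles*, $a(t)=0$. The product $U(t)=a(t)\Lambda(t)$ indicates a *delivery*.

**Transitions:** The age obeys
$$X(t+1)=X(t)+1-U(t)X(t). \tag{1}$$
For $t\ge1$, the indicator $\Lambda(t)$ is independent of all earlier states and actions, and hence of $X(t)$.

**Cost:** Slot $t$ costs $X(t+1)+Ca(t)$.

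A *policy* $\mu$ may be randomized and may depend on the whole history. Its average cost is
$$J(\mu)=\limsup_{T\to\infty}\frac1T\,E\sum_{t=1}^{T}\bigl(X(t)+Ca(t)\bigr).$$
This is the criterion of [2], because the sum differs from the total cost of slots $0,\dots,T-1$ by at most $|C|$. All finite-horizon expectations are finite, since $X(t)\le X(0)+t$.

**Definition 1.** A policy is *cost-optimal* if no policy has a smaller average cost.

### C. Characterizing a cost-optimal policy

**Definition 2.** For $n\in\{1,2,\dots\}$, the *threshold policy* $\mu_n$ updates in state $(x,1)$ exactly when $x\ge n$. In state $(x,0)$, it idles if $C\ge0$ and updates if $C<0$.

Write $z^+=\max(z,0)$. For real $y$, let
$$W(y)=\frac yp+\sum_{k\ge1}(y-k)^+ .$$
This function is continuous, strictly increasing, and unbounded in both directions. We define the *level* $\ell$ as the unique solution of $W(\ell)=C$. Thus
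$$C=\frac{\ell}{p}+B,\qquad\text{where } B=\sum_{k\ge1}(\ell-k)^+ . \tag{2}$$

The BS makes a *mistake* in slot $t$ if it delivers a packet while $X(t)<\ell$, or discards one while $X(t)>\ell$. The quantity
$$e(t)=\Lambda(t)\bigl(X(t)-\ell\bigr)^+-U(t)\bigl(X(t)-\ell\bigr)$$
equals $|X(t)-\ell|$ in a slot with a mistake, and zero in every other slot.

**Theorem 3.** *For every policy and every $T\ge1$,*
$$E\sum_{t=1}^T\bigl(X(t)+CU(t)\bigr)=T\Bigl(\ell+\frac1p\Bigr)+\frac1p\,E\Bigl[\sum_{t=1}^Te(t)+X(1)-X(T+1)\Bigr]+R_T, \tag{3}$$
*where $R_T\ge-B$. If the policy makes no mistakes, then also $R_T\le B$.*

*Proof.* All sums are over $t=1,\dots,T$. Let $M=\sum U(t)$ be the number of deliveries.

*Above the level.* Summing (1) gives $\sum U(t)X(t)=T+X(1)-X(T+1)$. Since $\Lambda(t)$ is independent of $X(t)$,
$$
\begin{aligned}
p\,E\sum\bigl(X(t)-\ell\bigr)^+&=E\sum\Lambda(t)\bigl(X(t)-\ell\bigr)^+\\
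&=E\Bigl[T-\ell M+\sum e(t)+X(1)-X(T+1)\Bigr].
\end{aligned}\tag{4}
$$

*Below the level.* Cut the slots $1,\dots,T$ after each delivery. This gives at most $M+1$ runs. The ages within a run are distinct positive integers, so each run contributes at most $B$ to $\sum(\ell-X(t))^+$. If there are no mistakes, a run between two deliveries starts at age $1$ and ends at an age of at least $\ell$, so it contributes exactly $B$. There are at least $M-1$ such runs. Hence
$$R_T:=E\Bigl[MB-\sum\bigl(\ell-X(t)\bigr)^+\Bigr] \tag{5}$$
satisfies the stated bounds.

Now sum the identity $X(t)=\ell+(X(t)-\ell)^+-(\ell-X(t))^+$, take expectations, and substitute (4) and (5). The terms containing $M$ add up to $-(\ell/p+B)E[M]$, which is $-C\,E[M]$ by (2). This gives (3). ∎

It remains to divide by $T$.

**Theorem 4.** *The minimum average cost over all policies is*
$$J^*=\ell+\frac1p+(1-p)\min(C,0).$$
*A threshold policy is cost-optimal if and only if it updates in every state $(x,1)$ with $x>\ell$ and idles in every state $(x,1)$ with $x<\ell$. In particular, $\mu_n$ is cost-optimal when $n$ is the least positive integer exceeding $\ell$.*

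*Proof.* In every slot,
$$Ca(t)\ge CU(t)+\bigl(1-\Lambda(t)\bigr)\min(C,0), \tag{6}$$
with equality under a threshold policy.

Let $\mu$ be any policy. If $E[X(t)]\to\infty$, then $J(\mu)=\infty$. Otherwise, $E[X(T+1)]$ is bounded along some sequence $T\to\infty$, and we apply (3) and (6) along that sequence. In both cases,
$$J(\mu)\ \ge\ J^*+\frac1p\liminf_{T\to\infty}\frac1T\sum_{t=1}^TE[e(t)]\ \ge\ J^*. \tag{7}$$

A threshold policy satisfying the stated condition makes no mistakes. For this policy, $e(t)=0$, $R_T\le B$, and (6) is an equality. Dropping the negative term $-X(T+1)$ from (3) shows that its average cost is at most $J^*$. So it is cost-optimal.

Conversely, suppose that $\mu_n$ prescribes a mistake in a state $(x,1)$. We may take $x\le n$, because if updating at an age above $n$ is a mistake, then so is updating at age $n$. Divide time into blocks of $2n$ slots. With probability $p^{2n}$, every slot of a given block has an arrival. In such a block, $\mu_n$ delivers within $n$ slots and then passes through $(1,1),\dots,(n,1)$. The limit inferior in (7) is therefore at least $p^{2n}|x-\ell|/(2n)>0$, and $\mu_n$ is not cost-optimal. ∎

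For $C\ge0$, Theorem 4 says that $\mu_n$ is cost-optimal exactly when $W(n-1)\le C\le W(n)$. Threshold policies are stationary and deterministic, so Theorem 4 contains [2, Theorems 2, 4 and 8].

### D. Deriving the Whittle index

We compare the two actions in a state by the criterion used in [2, proof of Theorem 7].

**Definition 5.** An action is *optimal* for state $(x,1)$ if some cost-optimal threshold policy takes it there. In state $(x,0)$, where the action does not affect the next state, it is *optimal* if it minimizes the immediate cost. The *Whittle index* of a state is the value of $C$ at which both actions are optimal for that state.

**Theorem 6.** *Let $p\in(0,1]$, and set*
$$I(x,\lambda)=\begin{cases}0&\text{if }\lambda=0,\\[2pt] \dfrac{x(x-1)}2+\dfrac xp&\text{if }\lambda=1.\end{cases}$$
*For every state $\mathbf s$ and every real $C$, updating is optimal if and only if $C\le I(\mathbf s)$, and idling is optimal if and only if $C\ge I(\mathbf s)$. Hence the Whittle index exists, is unique, and equals $I(\mathbf s)$.*

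*Proof.* In state $(x,0)$, updating costs exactly $C$ more than idling, which gives the claim.

In state $(x,1)$, Theorem 4 shows that updating is the only optimal action if $x>\ell$, and idling is the only one if $x<\ell$. If $x=\ell$, then $\mu_x$ and $\mu_{x+1}$ are both cost-optimal, so both actions are optimal. Finally, $x-\ell$ has the same sign as $W(x)-C$, and
$$W(x)=\frac xp+\sum_{k=1}^{x}(x-k)=I(x,1).\qquad∎$$

**Definition 7.** Let $\mathbf S(C)$ be the set of states for which idling is optimal. The sub-problem is *indexable* if $\mathbf S(C)$ grows monotonically from the empty set to the whole state space as $C$ runs from $-\infty$ to $\infty$.

**Theorem 8.** *For every $p\in(0,1]$, the sub-problem is indexable.*

*Proof.* By Theorem 6, $\mathbf S(C)=\{\mathbf s:I(\mathbf s)\le C\}$. This set is empty for $C<0$, grows with $C$, and eventually contains any given state. ∎

This completes the proof of Hsu's theorem. We add two remarks that connect the count with the earlier methods. Neither is used above.

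- *The cost of an arbitrary threshold.* Under $\mu_n$, (1) gives $E[X(t+1)]\le(1-p)E[X(t)]+1+pn$ for $t\ge1$, so $E[X(t)]$ is bounded. The policy makes no mistakes for either of the levels $n-1$ and $n$. Subtracting (3) at these two levels shows that its expected delivery rate tends to $1/(W(n)-W(n-1))=1/(n-1+1/p)$. Hence, for $C\ge0$,
$$J(\mu_n)=n+\frac1p+\frac{C-W(n)}{n-1+1/p},$$
which is the formula of [2, Theorem 5] rearranged.

- *The optimality equation.* Optimal actions are often defined as the minimizers in the average cost optimality equation. That equation has an explicit solution whose minimizers are the actions of Theorem 6. Write $x'=x+1-a\lambda x$, and set
$$h(x)=\frac xp-\sum_{k\ge x}(\ell-k)^+,\qquad V(x,\lambda)=\min_{a\in\{0,1\}}\{Ca+h(x')\}.$$
In this minimum, updating saves $-C$ in state $(x,0)$. In state $(x,1)$ it saves
$$d(x)=h(x+1)-h(1)-C=\frac{x-\ell}p-\sum_{k>x}(\ell-k)^+ .$$
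The last sum vanishes for $x\ge\ell$. So $d(x)$ has the sign of $x-\ell$, and $p\,d(x)^+=(x-\ell)^+$. With $\Lambda$ a Bernoulli($p$) variable, it follows that
$$x+E[V(x,\Lambda)]=x+h(x+1)-(x-\ell)^++(1-p)\min(C,0)=J^*+h(x).$$
Therefore $J^*+V(x,\lambda)=\min_a\{x'+Ca+E[V(x',\Lambda)]\}$, with the minimizers claimed.

### E. Scheduling algorithm

Theorems 6 and 8 provide the index for the algorithm of [2]. In each slot, among the users with an arrival, the BS serves one that maximizes
$$\frac{X_i(t)\bigl(X_i(t)-1\bigr)}2+\frac{X_i(t)}{p_i}.$$
Our optimality statements concern the sub-problem only. For the performance of this algorithm with several users, see [2], [4].

## IV. Conclusion

We reproved indexability and the closed-form Whittle index for average-age scheduling with Bernoulli arrivals, a noiseless channel, and no buffers. The proof compares every policy with one level, and it explains the two terms of the index. The term $x(x-1)/2$ is the total shortfall below level $x$ in one full run between deliveries. The term $x/p$ is the amount by which each delivery lowers the bound on the expected excess above that level. It would be interesting to find a similar count for the buffered model of [9].
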